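# A Sharp Threshold for Improving Graph Partitions with Irreducible Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Improve` algorithm of Andersen and Lang takes a proposed set containing a fraction $a\le 1/2$ of a graph. It returns a cut whose quotient score is within a factor $K$ of any target set that has a fraction $a+(1-a)/K$ of its weight in the proposed set. We determine how much overlap is needed when the target is *irreducible*, meaning that none of its subsets has a smaller score. Every optimal cut is irreducible. Assuming that uniform sparsest cut has no polynomial-time constant-factor approximation, the threshold is $a+(1-a)/K$ when $(K+1)a\ge1$, and otherwise it is the strictly smaller quantity
$$\frac{2}{K+1}\bigl((K+1)a\bigr)^{(K-1)/2K}.$$
Above the threshold, a polynomial-time algorithm achieves the factor $K$. Below it none does, even if the target is the best cut among all those with no larger boundary. When $(K+1)a\ge1$, the lower bound holds even if the target is an optimal cut.

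## 1 Introduction

A cut improvement algorithm receives a graph and a proposed set $A$ of vertices, and competes against an unknown target set $C$ that resembles $A$. Suppose for now that all vertices have equal weight. Let $a=|A|/|V|\le1/2$, and let $F=|A\cap C|/|C|$ be the *overlap*. Andersen and Lang [1] showed that if $F\ge a+\epsilon(1-a)$, their algorithm `Improve` finds a cut whose quotient score is at most $1/\epsilon$ times that of $C$. They pointed out a consequence: to approximate the minimum quotient cut, one only needs a set correlated with an optimal cut.

We ask how far this guarantee can be improved by any polynomial-time algorithm. For completely arbitrary targets it cannot be improved, unless sparsest cut has a constant-factor approximation (Section 3.3). That fact says little about optimal cuts, because an arbitrary target may contain a much better cut. We therefore consider irreducible targets, which contain no better cut. Among sets of at most half the graph, these are exactly the ones that the parametric flow method MQI [8] cannot improve.

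For irreducible targets the answer has two regimes. Let
$$
\Phi(a,K)=\begin{cases}
a+\dfrac{1-a}{K}&\text{if }(K+1)a\ge 1,\\[2mm]
\dfrac{2}{K+1}\bigl((K+1)a\bigr)^{\frac{K-1}{2K}}&\text{if }(K+1)a\le 1.
\end{cases}
$$
We prove that a factor $K$ can be achieved in polynomial time if $F>\Phi(a,K)$. We also prove that achieving it for a single triple with $a$ rational and $F<\Phi(a,K)$ would give a constant-factor approximation for uniform sparsest cut. By a recent preprint [11], that would imply P = NP. The hard instances have weighted edges.

The second regime differs greatly from the bound for `Improve`. Suppose $F=a^\lambda$ and $a\to0$. The guarantee of `Improve` grows like $a^{-\lambda}$. The factor at our threshold tends to the constant $1/(1-2\lambda)$ if $\lambda<1/2$, and is $(4+o(1))a^{1-2\lambda}$ if $1/2<\lambda<1$. Thus, under the hardness assumption, the overlap needed for a constant factor is about $\sqrt a$.

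Under the same assumption, we determine when $1/\epsilon$ is the right factor for an *optimal* target. It is best possible if $\epsilon<a/(1-a)$, and it can be beaten if $a/(1-a)<\epsilon<1$. In the second regime our hard targets are best among all cuts with no larger boundary, but they need not be optimal. Whether global optimality permits a still smaller overlap there remains open.

Both bounds come from one observation. An irreducible set carries a flow from its vertices to its boundary. We put this flow into a linear program, where it yields a differential inequality for the level sets of a solution. The function $\Phi$ is the extremal value of that inequality. For the lower bound, we turn the extremal solution into a layered graph whose layers are Cartesian powers of a sparsest cut instance. The Loomis–Whitney inequality then shows that *every* sufficiently small and sparse cut of this graph has the required overlap.

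### 1.1 Related Work

The best subset of a proposed set can be found by parametric flow, as shown by Gallo, Grigoriadis and Tarjan [4]. Lang and Rao [8] developed this into MQI. The flow we attach to an irreducible set is the optimality certificate for that computation. Similar conditions describe eigenvectors of the graph 1-Laplacian [5].

The closest earlier result is the theorem of Andersen and Lang [1]. Orecchia and Zhu [12] obtained an $O(1/F)$ guarantee with a local algorithm. Further local variants appear in [14, 15], and the area is surveyed in [3]. Mahoney, Orecchia and Vishnoi [10] gave a spectral counterpart with a Cheeger-type guarantee. We know of no earlier sharp threshold for the overlap.

Assumptions on the inside of the target have been used in local clustering by Zhu, Lattanzi and Mirrokni [17], Orecchia and Zhu [12], and Wang et al. [16]. Those results require quantitative internal connectivity, which an optimal cut need not have.

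Raghavendra, Steurer and Tulsiani [13] proved that balanced separator has no constant-factor approximation under the Small-Set Expansion Hypothesis, and a standard recursion transfers this to uniform sparsest cut. The preprint [11, Theorem 1.1] proves that approximating uniform sparsest cut within any constant is NP-hard. Our reductions do not depend on either proof. They use two standard devices, Cartesian powers (see [6]) and the replication of weighted vertices. Our analysis of level sets is in the spirit of region growing [7].

### 1.2 Preliminaries

Graphs are undirected and connected, with positive rational edge weights $w$ and vertex weights $\pi$. We normalize $\pi(V)=1$, which changes no approximation ratio. A *cut* is a nonempty proper subset $S\subset V$. Its boundary $\partial(S)$ is the weight of the edges leaving it, and its score is
$$Q(S)=\frac{\partial(S)}{\min(\pi(S),1-\pi(S))}.$$
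With equal vertex weights, minimizing $Q$ is equivalent to uniform sparsest cut up to a factor of 2. The overlap of $C$ with the proposed set $A$ is $\pi(A\cap C)/\pi(C)$.

We use the following result [1, Theorem 2.1]. If $\pi(A)=a\le1/2$, then `Improve`$(A)$ returns in polynomial time a cut $S$ with $Q(S)\le Q(C)/\epsilon$ for every $C$ with overlap at least $a+\epsilon(1-a)$. As in [1], vertex weights have a polynomially bounded common denominator.

A cut $C$ is

- *optimal* if it minimizes $Q$ (both sides of a best partition count);
- *Pareto optimal* if no cut $X$ has $\partial(X)\le\partial(C)$ and $Q(X)<Q(C)$;
- *irreducible* if no nonempty $X\subseteq C$ has $Q(X)<Q(C)$.

An optimal cut has the other two properties. A Pareto optimal cut with $\pi(C)\le1/2$ has the best score among all sets of weight at most $\pi(C)$, so it is irreducible.

**Cartesian powers.** Throughout, $H$ is a graph on a set $\Omega$ of $n$ vertices, each of weight $1/n$. The graph $H^r$ has vertex set $\Omega^r$ with uniform weights. Tuples that differ in exactly one coordinate, where they equal $u$ and $v$, are joined with weight $w_H(u,v)/n^{r-1}$.

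Let $X\subseteq\Omega^r$ have density $p$. A *section* of $X$ is a subset of $\Omega$ obtained by fixing all but one coordinate. Let $X^{(i)}$ be a uniformly random section in direction $i$, and let $p^{(i)}$ be its density. Then
$$\partial_{H^r}(X)=\sum_{i}\mathbb E\,\partial_H(X^{(i)}),\qquad p(1-p)\le\sum_i\mathbb E\,p^{(i)}(1-p^{(i)}).\tag{1.1}$$
The identity follows from the definition, and the inequality is the Efron–Stein inequality [2]. Consequently,
$$\text{every cut }X\text{ of }H^r\text{ has a section that is a cut of }H\text{ with score at most }2Q_{H^r}(X).\tag{1.2}$$

Write $\omega^{-i}$ for the tuple $\omega$ with coordinate $i$ deleted. The Loomis–Whitney inequality [9] says that if $Z\subseteq\Omega^{r-1}$ has density $p$, then
$$\{\omega\in\Omega^r:\ \omega^{-i}\in Z\text{ for all }i\}\ \text{ has density at most }p^{r/(r-1)}.\tag{1.3}$$

**Fractional proposals.** Our constructions give each vertex a *proposed weight* $\alpha(v)\in[0,\pi(v)]$, with total $a$. The overlap of $C$ is then $\alpha(C)/\pi(C)$. All $\pi(v)$ and $\alpha(v)$ will be multiples of $1/J$ for a polynomially bounded integer $J$.

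To get an ordinary instance with equal vertex weights, replace $v$ by a path of $J\pi(v)$ vertices and put $J\alpha(v)$ of them in $A$. Attach the old edges of $v$ to one vertex of its path. Give the path edges a weight larger than $KJ$ times the total old edge weight.

Cuts that split no path keep their boundary, score and overlap. A cut that splits a path has larger boundary than any old cut, and more than $K$ times its score. So optimal and Pareto optimal cuts remain so, and a cut within a factor $K$ of an old cut is itself an old cut. We may therefore use fractional proposals freely.

## 2 The threshold for cut improvement

This section states and proves the matching bounds.

**Definition 2.1.** *An algorithm* achieves $(a,F,K)$ *for a class of targets if it runs in polynomial time and, given a graph and a set $A$ with $\pi(A)=a$, returns a cut $S$ with $Q(S)\le K\,Q(C)$ for every $C$ in the class with overlap at least $F$.*

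**Theorem 2.1.** *Let $0<a\le1/2$ and $K>1$.*

1. *The algorithm* `LevelCut`$(A,\delta)$ *runs in time polynomial in the input size and $1/\delta$. If $\pi(A)=a$, its output $S$ satisfies $Q(S)\le(1+\delta)K\,Q(C)$ for every irreducible $C$ with overlap at least $\Phi(a,K)$.*
2. *Let $a$ be rational and $F<\Phi(a,K)$. Suppose some algorithm achieves $(a,F,K)$ for Pareto optimal targets of weight at most $1/2$, on graphs with equal vertex weights. Then uniform sparsest cut has a polynomial-time constant-factor approximation.*
3. *If in addition $(K+1)a\ge1$, assertion 2 holds for optimal targets.*

We record some elementary properties of $\Phi$. The two formulas agree when $z=(K+1)a$ equals 1. For $z<1$, the derivative of $\ln\Phi$ with respect to $K$ is $-1/(2K)+(\ln z)/(2K^2)<0$. So $\Phi$ is continuous and strictly decreasing in $K$. In particular, assertion 1 achieves $(a,F,K)$ for irreducible targets whenever $F>\Phi(a,K)$.

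For $z<1$ and $\kappa=(K-1)/(2K)$ we have $z<z^\kappa<1+\kappa(z-1)$. This gives
$$2a<\Phi(a,K)<a+\frac{1-a}{K}\qquad\text{when }(K+1)a<1.\tag{2.1}$$

**Corollary 2.1.** *Let $a\le 1/2$ be rational and $0<\epsilon<1$, and consider optimal targets with overlap at least $a+\epsilon(1-a)$. If $\epsilon>a/(1-a)$, some factor $K<1/\epsilon$ is achievable. If $\epsilon<a/(1-a)$, none is, unless uniform sparsest cut has a constant-factor approximation.*

*Proof.* The first claim follows from assertion 1, from (2.1) at $K=1/\epsilon$, and from continuity. For the second, increase $K$ until $(1-a)/a<K<1/\epsilon$, and apply assertion 3. ∎

### 2.1 Overview of the proof of the main theorem

We first state the definitions and lemmas and deduce the theorem from them. The lemmas are proved in Sections 2.2–2.4.

The algorithm uses a linear program in which $x$ stands for a scaled indicator of the target, and $g_{uv}$ stands for the flow that $u$ sends toward $v$.

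**Definition 2.2.** *For $\phi>0$, the program $\mathrm{LP}(\phi)$ has a variable $x_v\ge0$ for each vertex and a real variable $g_{uv}$ for each ordered pair of adjacent vertices. It maximizes $\sum_{v\in A}\pi(v)x_v$ subject to $\sum_{v}\pi(v)x_v=1$ and*
$$g_{uv}\le w(u,v)\,x_u,\qquad g_{uv}+g_{vu}\ge w(u,v)\,|x_u-x_v|,\qquad \sum_v g_{uv}\le\phi\,\pi(u)\,x_u .$$
*A* level cut *of $x$ is a cut of the form $\{v:x_v>t\}$ with $t\ge0$.*

**Lemma 2.1.** *Let $\pi(A)=a$.*

1. *If $C$ is irreducible, $\pi(C)\le1/2$ and $\phi\ge Q(C)$, then the value of $\mathrm{LP}(\phi)$ is at least the overlap of $C$.*
2. *Let $K>1$ and $(K+1)a\le1$. A feasible solution whose level cuts all have score at least $K\phi$ has value at most $\Phi(a,K)$.*

The lower bound uses a stack of layers with prescribed weights.

**Definition 2.3.** *A* profile *consists of integers $1\le R<T$ and rationals $1/2>\nu_{R+1}>\dots>\nu_T>0$. Put $\nu_R=1$ and $\nu_{T+1}=0$. For $R\le r\le T$ define*
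$$\pi_r=\nu_r-\nu_{r+1},\qquad\alpha_r=\min(\nu_r,a)-\min(\nu_{r+1},a).$$
*Define $\Lambda$ by $(\Lambda-1)\sum_{r>R}\nu_r=R$.*

We have $\sum\pi_r=1$, $\sum\alpha_r=a$ and $0\le\alpha_r\le\pi_r$. Summation by parts gives
$$\sum_r r\pi_r=R+\sum_{r>R}\nu_r=\Lambda\sum_{r>R}\nu_r,\qquad\sum_r r\alpha_r=aR+\sum_{r>R}\min(\nu_r,a).\tag{2.2}$$

**Lemma 2.2.** *If $F<\Phi(a,K)$, there is a profile with $\Lambda>K$ such that*
$$(\Lambda-1)\sum_{j\ge r}\nu_j<(\Lambda+1)(r-1)\nu_r\quad\text{for }R<r\le T,\tag{2.3}$$
$$\sum_r r\alpha_r>F\sum_r r\pi_r.\tag{2.4}$$

**Definition 2.4.** *Given a profile, the* layered graph *$G(H)$ has one layer $\Omega^r$ for each $R\le r\le T$. Layer $r$ has weight $\pi_r$ and proposed weight $\alpha_r$, both spread uniformly. The* horizontal *edges of layer $r$ are the edges of $H^r$. For each $r>R$, $\omega\in\Omega^r$ and $1\le i\le r$, a* vertical *edge of weight $\Lambda\nu_r/(rn^r)$ joins $\omega$ to $\omega^{-i}$. Parallel edges are merged.*

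For a fixed profile, $G(H)$ has polynomial size. We use three more terms.

- $H$ is *$\eta$-sparse*, for $\eta\le1/2$, if it has a cut whose weight and score are both at most $\eta$.
- A *$\rho$-separator* of $H$ is a cut with boundary at most $1/\rho$ whose sides both have weight at least $\rho$.
- A cut $X$ of $G(H)$ is *$\gamma$-good* if $\pi(X)\le1/2$, $\partial(X)\le\gamma$ and $Q(X)\le1+\gamma$.

**Lemma 2.3.** *Fix a profile. All constants below are independent of $H$.*

1. *From a cut of $G(H)$ with score less than $\Lambda$, one can find in polynomial time a cut of $H$ with score less than $4\Lambda$.*
2. *For every $\gamma>0$ there is $\eta>0$ such that $G(H)$ has a $\gamma$-good cut whenever $H$ is $\eta$-sparse.*
3. *If (2.3) and (2.4) hold, then for all sufficiently small $\gamma>0$, every $\gamma$-good cut has overlap greater than $F$.*
4. *For $0<\gamma<\min(1,\Lambda-1)$ there is $\rho>0$ with the following property. If $H$ has no $\rho$-separator and $G(H)$ has a $\gamma$-good cut, then every optimal cut of $G(H)$ of weight at most $1/2$ is $\gamma$-good.*

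For optimal targets, a second construction handles graphs that do have a separator.

**Lemma 2.4.** *Let $a$ be rational, $(K+1)a\ge1$, $F<\Phi(a,K)$ and $\rho>0$. There are a constant $M$ and a polynomial-time construction of a graph $G'(H)$ with total proposed weight $a$, such that the following hold whenever $H$ has a $\rho$-separator. Some optimal cut of $G'(H)$ has overlap greater than $F$. From any cut within a factor $K$ of optimal, one can find in polynomial time a cut of $H$ with score at most $M$.*

**Lemma 2.5.** *Suppose that for some constants $\eta$ and $M$, a polynomial-time algorithm finds a cut of score at most $M$ in every $\eta$-sparse graph $H$. Then uniform sparsest cut has a polynomial-time constant-factor approximation.*

*Proof of Theorem 2.1.* The algorithm `LevelCut` runs `Improve`, solves $\mathrm{LP}(\phi)$ for a geometric sequence of values $\phi$, and returns the best cut it sees. If $(K+1)a\ge1$, assertion 1 is the theorem of Andersen and Lang.

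Otherwise, the overlap of $C$ exceeds $2a$ by (2.1), so $\pi(C)<1/2$. The algorithm tries some $\phi\in[Q(C),(1+\delta)Q(C)]$, and by Lemma 2.1(1) its solution has value at least $\Phi(a,K)$. Suppose all level cuts of this solution had score greater than $K\phi$. Then Lemma 2.1(2) would apply with some $K'>K$, and would bound the value by $\Phi(a,K')<\Phi(a,K)$. This contradiction proves assertion 1.

For assertion 2, take the profile of Lemma 2.2. Choose $\gamma<1$ small enough for Lemma 2.3(3), with $K(1+\gamma)<\Lambda$. Take $\eta$ from Lemma 2.3(2), and let $H$ be $\eta$-sparse.

Among the cuts of $G(H)$ with boundary at most $\gamma$, let $C$ be the lighter side of one with minimum score. Then $C$ is Pareto optimal and $\gamma$-good, so its overlap exceeds $F$. The assumed algorithm therefore returns a cut of score at most $K(1+\gamma)<\Lambda$. Lemma 2.3(1) turns this into a cut of $H$ with score less than $4\Lambda$, and Lemma 2.5 applies.

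For assertion 3, also take $\rho$ from Lemma 2.3(4), and run the assumed algorithm on both $G(H)$ and $G'(H)$. If $H$ has no $\rho$-separator, an optimal cut of $G(H)$ is $\gamma$-good, and the preceding argument applies. Otherwise Lemma 2.4 applies. In either case we find a cut of $H$ with score at most $\max(4\Lambda,M)$, and Lemma 2.5 finishes the proof. ∎

### 2.2 The `LevelCut` algorithm

> **`LevelCut`$(A,\delta)$**
>
> **Input.** A set $A$ with $\pi(A)\le1/2$, and a rational $\delta\in(0,1]$.
>
> **Initialization.** Let $S=$ `Improve`$(A)$, and let $\phi$ be the smallest edge weight.
>
> **Main loop.** While $\phi\le2\,w(E)/\min_v\pi(v)$:
> 1. Compute an optimal solution $(x,g)$ of $\mathrm{LP}(\phi)$.
> 2. Replace $S$ by the best cut among $S$ and the level cuts of $x$.
> 3. Multiply $\phi$ by $1+\delta$.
>
> **Output.** The cut $S$.

The program is always feasible, with $x\equiv1$ and $g\equiv0$. Every score lies between the smallest edge weight and $w(E)/\min_v\pi(v)$. So the loop meets every interval $[Q(C),(1+\delta)Q(C)]$, and it has polynomially many iterations.

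*Proof of Lemma 2.1.* For assertion 1, contract $V\setminus C$ to a sink, and join a source to each $u\in C$ with capacity $Q(C)\pi(u)$. By irreducibility, the cut with $Y\subseteq C$ on the source side has capacity
$$\partial(Y)+Q(C)\pi(C\setminus Y)\ge Q(C)\pi(C)=\partial(C).$$
So a maximum flow saturates every source edge and every boundary edge of $C$.

Let $x=1_C$. Let $g_{uv}$ be the net flow from $u$ to $v$ if $u\in C$, and 0 otherwise. The three families of inequalities hold. Dividing by $\pi(C)$ gives a feasible solution whose value is the overlap of $C$.

For assertion 2, let $X_t=\{v:x_v>t\}$ and define
$$\nu(t)=\pi(X_t),\qquad b(t)=\partial(X_t)/\phi,\qquad U(t)=\int_t^\infty\nu,\qquad L(t)=\int_t^\infty b.$$
Then $U(0)=1$, and the hypothesis says that $b\ge K\min(\nu,1-\nu)$.

Sum the last constraint of the program over $u\in X_t$. The right side is $\phi\,(U(t)+t\nu(t))$. On the left, an edge inside $X_t$ contributes at least $w(u,v)|x_u-x_v|$. An edge with $x_u>t\ge x_v$ contributes
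$$g_{uv}\ge w(u,v)(x_u-x_v)-g_{vu}\ge w(u,v)(x_u-2x_v)\ge w(u,v)\bigl((x_u-t)-t\bigr).$$
These lower bounds add up to $\phi\,(L(t)-t\,b(t))$. Hence
$$L(t)-U(t)\le t\,\bigl(b(t)+\nu(t)\bigr)\qquad\text{for all }t\ge0.\tag{2.5}$$

Put $N=L+U$ and $\theta=(K-1)/(K+1)$. Let $m$ be the least $t\ge0$ with $\nu(t)\le1/2$. By (2.5) at $t=0$, we have $N(0)\le2$. For $t<m$ we have $b+\nu\ge K(1-\nu)+\nu\ge1$. Therefore
$$N(m)\le2-m.$$

For $t\ge m$ we have $L\ge KU$, so $U\le N/(K+1)$ and $L-U\ge\theta N$. The function $N$ is continuous and piecewise linear with derivative $-(b+\nu)$. Thus (2.5) gives $\theta N+tN'\le0$, and $t^\theta N(t)$ is nonincreasing on $[m,\infty)$. In particular $m>0$, since otherwise $N$ would vanish identically.

The value of the solution is $\int_0^\infty\pi(A\cap X_t)\,dt$. For every $s\ge m$ it is at most
$$as+U(s)\le as+\frac{(2-m)\,m^\theta}{(K+1)\,s^\theta}.\tag{2.6}$$
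The function $(2-t)t^\theta$ attains its maximum over $t\ge0$ at $m_0=(K-1)/K$, where it equals $\frac{K+1}{K}m_0^\theta$. Let $z=(K+1)a\le1$ and $s_0=m_0z^{-1/(1+\theta)}$.

If $m\le s_0$, take $s=s_0$ in (2.6). The value is then at most
$$as_0+\frac1K\Bigl(\frac{m_0}{s_0}\Bigr)^\theta=\frac{\theta+1}{K}\,z^{\theta/(1+\theta)}=\Phi(a,K).$$
If $m>s_0$, take $s=m$. Since $a\le1/(K+1)$, the value is at most
$$am+\frac{2-m}{K+1}\le as_0+\frac{2-s_0}{K+1}\le as_0+\frac1K\Bigl(\frac{m_0}{s_0}\Bigr)^\theta=\Phi(a,K).\qquad∎$$

### 2.3 The layered graph

The profile is a discretization of the equality case in the preceding proof, rescaled so that $m=1$.

*Proof of Lemma 2.2.* Choose $K_1>K$ with $\Phi(a,K_1)>F$, and set
$$\theta=\frac{K_1-1}{K_1+1},\qquad z=\min(1,(K_1+1)a),\qquad s=z^{-1/(1+\theta)},\qquad\tau=\frac{1+\theta}{\theta}\,s.$$
For $1\le t\le\tau$, let $\nu(t)=\min(t,s)^{-1-\theta}/(K_1+1)$. Since $\theta(\tau-s)=s$, direct integration gives
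$$\theta\int_t^\tau\nu\le t\,\nu(t),\quad\text{with equality for }t\le s.\tag{2.7}$$
In particular $\int_1^\tau\nu=1/(K_1-1)$. We also have
$$\frac{a+\int_1^\tau\min(\nu,a)}{1+\int_1^\tau\nu}=\Phi(a,K_1).\tag{2.8}$$
Indeed, if $z<1$ then $\nu\ge a$, and the left side is $a\tau(K_1-1)/K_1=2as=\Phi(a,K_1)$. If $z=1$ then $\nu\equiv1/(K_1+1)\le a$, and the left side is $a+(1-a)/K_1$.

Now take $T=\lfloor\tau R\rfloor$ and $\nu_r=(1+\delta)\nu(r/R)$ for $R<r\le T$. As $R\to\infty$, the number $\Lambda$ tends to $\Lambda_\delta=1+(K_1-1)/(1+\delta)$. By (2.2), the ratio $\sum r\alpha_r/\sum r\pi_r$ tends to the left side of (2.8) with $\nu$ replaced by $(1+\delta)\nu$. Fix $\delta>0$ so small that this limit exceeds $F$, that $\Lambda_\delta>K$, and that $(1+\delta)/(K_1+1)<1/2$. Then $\Lambda>K$ and (2.4) hold for large $R$.

Since $\nu$ is nonincreasing, (2.7) gives $\sum_{j\ge r}\nu_j\le(1+r/\theta)\nu_r$. Since $\Lambda_\delta<K_1$, the ratio $(\Lambda-1)/(\Lambda+1)$ has a limit strictly below $\theta$. Also $(1+r/\theta)/(r-1)\to1/\theta$ uniformly for $r>R$. So (2.3) holds for large $R$.

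Fix such an $R$. The required inequalities are strict and finite in number. They therefore survive a small perturbation that makes the $\nu_r$ rational and strictly decreasing. ∎

*Proof of Lemma 2.3.* For a set $X$ of vertices of $G(H)$, let $X_r$ be its part in layer $r$ and let $p_r$ be the density of $X_r$. Put $e_r=\min(p_r,1-p_r)$ and $e=\sum e_r$. For $r>R$, choose $\omega\in\Omega^r$ and $i\in\{1,\dots,r\}$ uniformly, and let
$$d_r=\Pr[\omega\in X,\ \omega^{-i}\notin X],\qquad u_r=\Pr[\omega\notin X,\ \omega^{-i}\in X].$$
The tuple $\omega^{-i}$ is uniform in $\Omega^{r-1}$, so $d_r-u_r=p_r-p_{r-1}$. The vertical and horizontal parts of $\partial(X)$ are
$$\partial_{\rm vert}(X)=\Lambda\sum_{r>R}\nu_r(d_r+u_r),\qquad\partial_{\rm hor}(X)=\sum_r\partial_{H^r}(X_r).$$

*Assertion 1.* Let $X^\circ$ be the union of the layers with $p_r>1/2$. Consider whichever of $X^\circ$ and its complement omits layer $R$. If this set is nonempty and its lowest layer is $r$, then its weight is at most $\nu_r$ and its boundary is at least $\Lambda\nu_r$. So
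$$\partial_{\rm vert}(X^\circ)\ge\Lambda\min(\pi(X^\circ),1-\pi(X^\circ)).$$
Passing from $X^\circ$ to $X$ changes the weight by at most $e$. It changes the vertical boundary by at most $\Lambda\sum_{r>R}\nu_r(e_r+e_{r-1})\le\Lambda e$. Therefore
$$\partial_{\rm vert}(X)\ge\Lambda\min(\pi(X),1-\pi(X))-2\Lambda e.\tag{2.9}$$
If $Q(X)<\Lambda$, it follows that $\partial_{\rm hor}(X)<2\Lambda e$. So some $X_r$ is a cut of $H^r$ with score less than $2\Lambda$. By (1.2), one of its polynomially many sections has score less than $4\Lambda$.

*Assertion 2.* Let $\eta\le1/(2T)$, and let $S$ be a cut of $H$ with weight $q\le\eta$ and $\partial_H(S)\le\eta q$. Let $Y$ consist of the tuples, in all layers, that have at least one coordinate in $S$. For this set,
$$rq(1-T\eta)\le p_r\le rq,\qquad u_r=0,\qquad d_r=q(1-q)^{r-1}\le q.\tag{2.10}$$
Every section of $Y_r$ is $S$ or $\Omega$, so $\partial_{\rm hor}(Y)\le T^2\eta q$. Put $P=\sum r\pi_r\in[1,T]$. By (2.2),
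$$\partial(Y)\le q(P+T^2\eta),\qquad qP(1-T\eta)\le\pi(Y)\le T\eta\le1/2.$$
Thus $\partial(Y)\le\eta(T+T^2\eta)$ and $Q(Y)\le(1+T^2\eta)/(1-T\eta)$. For small $\eta$, the cut $Y$ is $\gamma$-good.

*Assertion 3.* Suppose the assertion fails. Then there is a sequence of graphs $H$ and $\gamma$-good cuts $X$ of $G(H)$, with $\gamma\to0$, all having overlap at most $F$. The profile is fixed, so we may pass to a subsequence on which every $p_r$ converges.

By (1.3), all tuples of $X_r$ outside a set of density $p_{r-1}^{r/(r-1)}$ have a deletion that is not in $X$. Hence
$$d_r\ge\frac{p_r-p_{r-1}^{\,r/(r-1)}}{r}.\tag{2.11}$$
Since $\partial(X)\to0$, all $d_r$ and $u_r$ tend to 0. So the $p_r$ have a common limit $p$, and (2.11) forces $p\in\{0,1\}$. Since $\pi(X)\le1/2$, we have $p=0$.

The ratios $p_r/\pi(X)$ are bounded by $1/\pi_r$. Pass to a further subsequence on which $p_r/(r\,\pi(X))\to y_r$ for every $r$, and put $\Delta_r=y_r-y_{r-1}$. Then
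$$\frac{p_r-p_{r-1}}{\pi(X)}\to y_r+(r-1)\Delta_r,\qquad\liminf\frac{d_r}{\pi(X)}\ge y_r.$$
The second statement follows from (2.11), because $p_{r-1}\to0$ makes the subtracted term $o(\pi(X))$.

We have both $d_r+u_r\ge p_r-p_{r-1}$ and $d_r+u_r=2d_r-(p_r-p_{r-1})$. Together they give
$$\liminf\frac{d_r+u_r}{\pi(X)}\ge y_r+(r-1)|\Delta_r|.$$
Now use $Q(X)\le1+\gamma$ and the identity $\pi(X)=p_R+\sum_{r>R}\nu_r(p_r-p_{r-1})$. In the limit,
$$\Lambda\sum_{r>R}\nu_r\bigl(y_r+(r-1)|\Delta_r|\bigr)\ \le\ 1\ =\ Ry_R+\sum_{r>R}\nu_r\bigl(y_r+(r-1)\Delta_r\bigr).$$
Substitute $R=(\Lambda-1)\sum_{r>R}\nu_r$ and $y_r-y_R=\sum_{R<j\le r}\Delta_j$. Writing $Z_r=(\Lambda-1)\sum_{j\ge r}\nu_j$, we obtain
$$\sum_{r>R}\Bigl[Z_r\Delta_r+(r-1)\nu_r\bigl(\Lambda|\Delta_r|-\Delta_r\bigr)\Bigr]\le0.$$
A term with $\Delta_r>0$ is positive. A term with $\Delta_r<0$ equals $|\Delta_r|\bigl((\Lambda+1)(r-1)\nu_r-Z_r\bigr)$, which is positive by (2.3). So every $\Delta_r$ is zero.

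Since $\sum r\pi_ry_r=1$, each $y_r$ equals $1/\sum r\pi_r$. The overlap $\sum\alpha_rp_r/\pi(X)$ therefore tends to $\sum r\alpha_r/\sum r\pi_r$. By (2.4) this exceeds $F$, a contradiction.

*Assertion 4.* Let $X$ be optimal with $\pi(X)\le1/2$. Then $Q(X)\le1+\gamma\le2$, so $\partial(X)\le1$. Since $H$ has no $\rho$-separator, every $S\subseteq\Omega$ of density $p$ satisfies $p(1-p)\le\rho+\rho\,\partial_H(S)$. By (1.1), $p_r(1-p_r)\le\rho(T+1)$ for each $r$, and so $e\le2\rho T(T+1)$.

By (2.9), $(1+\gamma)\pi(X)\ge\Lambda\pi(X)-2\Lambda e$. Hence
$$\partial(X)\le2\pi(X)\le\frac{8\Lambda\rho\,T(T+1)}{\Lambda-1-\gamma},$$
which is at most $\gamma$ for small $\rho$. ∎

*Proof of Lemma 2.5.* Fix $j\ge1$ with $2^{-j}\le\eta$. Let $H_0$ be a graph with equal vertex weights and minimum score $h$. (Disconnected instances are trivial.) Multiply its edge weights by a power of two so that $\eta/(2j)<h\le\eta/j$. There are polynomially many candidate powers, and we try them all.

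Let $S$ be an optimal cut of $H_0$, of weight $q\le1/2$. In $H_0^j$, the set $S^j$ has weight $q^j\le\eta$ and boundary $jq^{j-1}\partial(S)$, so its score is $jh\le\eta$. Thus $H_0^j$ is $\eta$-sparse, and the algorithm finds a cut in it of score at most $M$. By (1.2) we get a cut of $H_0$ with score at most $2M<(4Mj/\eta)\,h$. ∎

### 2.4 Optimal targets

The remaining construction has one layer and an apex. A light complete graph on the layer forces its optimal cuts to be nearly bisections.

*Proof of Lemma 2.4.* We may assume $\rho\le1/2$. Choose rationals $K_1>K$ and $\beta\in(0,1)$ with
$$F<a+(1-a)/K_1,\qquad K(1+\beta)<K_1.$$
Let $\sigma=1/(K_1+1)$, so that $\sigma<a$. An integer $\ell$ and a rational $\xi>0$ are chosen below.

The graph $G'(H)$ has an apex whose weight and proposed weight are both $\sigma$. It also has a layer $\Omega^\ell$ with weight $1-\sigma$ and proposed weight $a-\sigma$, spread uniformly. Its edges are:

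- an edge of weight $(1-\sigma)/n^\ell$ from the apex to each tuple;
- an edge of weight $\beta(1-\sigma)/n^{2\ell}$ between each pair of tuples;
- the edges of $H^\ell$, multiplied by $\xi$.

Describe a partition by the side $X\subseteq\Omega^\ell$ that omits the apex, and let $p$ be its density. Then
$$Q(X)=h(p)+\frac{\xi\,\partial_{H^\ell}(X)}{\min(\pi(X),1-\pi(X))},\qquad h(p)=\frac{(1-\sigma)\,p\,(1+\beta(1-p))}{\min\bigl((1-\sigma)p,\ 1-(1-\sigma)p\bigr)}.$$
Let $p_0=1/(2(1-\sigma))<1$. For $p\le p_0$ we have $h(p)=1+\beta(1-p)$, and we use this formula also at $p=0$. On $[p_0,1]$ the numerator of $h$ increases and its denominator decreases. So $h$ is continuous on $[0,1]$, has a unique minimum at $p_0$, and satisfies $h(p_0)<1+\beta$.

The side containing the apex has overlap
$$\frac{a-(a-\sigma)p}{1-(1-\sigma)p}.$$
At $p=p_0$ this equals $a+(1-a)/K_1>F$. By compactness, there is $h_1\in(h(p_0),1+\beta)$ such that this overlap exceeds $F$ whenever $h(p)\le h_1$.

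Let $S$ be a $\rho$-separator of $H$. Classify the tuples by which of their coordinates lie in $S$. Each class has density at most $(1-\rho)^\ell$, so some union $X$ of classes has $|p-p_0|\le(1-\rho)^\ell$. Every section of $X$ is $\emptyset$, $S$, $\Omega\setminus S$ or $\Omega$, so $\partial_{H^\ell}(X)\le\ell/\rho$.

Choosing $\ell$ large and then $\xi$ small, independently of $H$, makes $Q(X)\le h_1$. An optimal partition then has $h(p)\le h_1$, so its apex side has overlap greater than $F$.

Finally, let $X$ be within a factor $K$ of optimal, so that $Q(X)<K_1$. Put $e=\min(p,1-p)$. The apex edges contribute to $\partial(X)$ the amount
$$(1-\sigma)p\ge K_1\min(\pi(X),1-\pi(X))-2K_1e.$$
For $p\le1/2$ this holds because $\pi(X)\le e$. For $p>1/2$ it holds because $(1-\sigma)p\ge K_1\sigma-e$ and $1-\pi(X)\le\sigma+e$.

It follows that $\xi\,\partial_{H^\ell}(X)<2K_1e$. So $X$ is a cut of $H^\ell$, and by (1.2) one of its sections has score at most $M=4K_1/\xi$. ∎

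## 3 Examples

### 3.1 Values of the threshold

The table shows the overlap with an irreducible target that is required for the factor $K=3$. For $a\le1/4$ the threshold is $\frac12(4a)^{1/3}$.

| $a$ | bound for `Improve` | $\Phi(a,3)$ |
|---|---|---|
| 1/2 | 0.667 | 0.667 |
| 1/4 | 0.500 | 0.500 |
| 1/32 | 0.354 | 0.250 |
| 1/500 | 0.335 | 0.100 |
| 1/4000 | 0.334 | 0.050 |

The limits quoted in the introduction follow from the formula for $\Phi$. For fixed $K$ and $a\to0$, we have $\Phi(a,K)=\Theta(a^{(K-1)/2K})$, and the exponent equals $\lambda$ at $K=1/(1-2\lambda)$. For $K=\Theta(a^{1-2\lambda})$ with $1/2<\lambda<1$, we have $\Phi(a,K)=(2+o(1))\sqrt{a/K}$.

### 3.2 A path on which `Improve` misses the threshold

A better analysis of `Improve` could not reach the threshold. Let $a<c\le1/2$ and $\epsilon=(a/c-a)/(1-a)$. Take a path on three vertices with weights $a$, $c-a$, $1-c$ and edge weights $a/\epsilon$, $c$. Let $A$ be the first vertex and let $C$ be the first two. Then $C$ is optimal, with score 1 and overlap $a+\epsilon(1-a)$.

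`Improve` leaves $A$ only for a set $X$ that has a strictly smaller value of
$$\frac{\partial(X)}{\pi(X\cap A)-\frac{a}{1-a}\pi(X\setminus A)}$$
with positive denominator. Both $A$ and $C$ have value $1/\epsilon$. The only other candidate consists of the two end vertices, and it has a larger numerator and a smaller denominator than $A$. So `Improve` returns $A$, whose score is $1/\epsilon$.

### 3.3 Weaker and stronger assumptions on the target

Some assumption on the target is necessary in Theorem 2.1(1). Let $a$ be rational and $F<a+(1-a)/K$. Take $R=1$ and a profile with $\nu_r\le a$ for all $r>R$, whose $\Lambda$ is slightly larger than $K$. We do not ask for (2.3).

By (2.2) and (2.10), as $\eta\to0$ the set $Y$ has score at most $1+o(1)$, and its overlap tends to $a+(1-a)/\Lambda>F$. By Lemmas 2.3(1) and 2.5, achieving $(a,F,K)$ for arbitrary targets would give a constant-factor approximation for uniform sparsest cut.

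For optimal targets with $(K+1)a<1$, we have only a partial lower bound. Lemma 2.3(4) holds in both regimes. So an algorithm that goes below $\Phi$ for optimal targets would find a cut of bounded score in every $\eta$-sparse graph with no $\rho$-separator, for suitable constants $\eta$ and $\rho$. We do not know whether this restricted problem is hard. If it is hard for all choices of the constants, then $\Phi$ is the threshold for optimal targets throughout.
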